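\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newenvironment{pf}[1]{\noindent{\sc Proof}#1.\ }{\hspace*{\fill}$\diamondsuit$\par\medskip}
\renewcommand{\labelenumi}{{\normalfont(\arabic{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\pa}{\partial}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\cb}[2]{\overline{B_{#1}(#2)}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}
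\allowdisplaybreaks

\title{Gradients on sets and the cost of descent\\ in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Lipschitz function on a separable infinite dimensional Banach
space $X$. We ask how many evaluations a randomized method needs to find a
ball of radius $\de$ on which the set-valued gradient of $f$ has an element
of norm at most $\ep$. A uniform bound exists if and only if $X$ is
superreflexive. Unless $\de$ is exponentially small, the optimal bound is
then $\de^{-1}\ep^{-q-1+o(1)}$, where $q$ is the infimum of the power types
of equivalent uniformly convex norms. The $o(1)$ disappears if the infimum is
attained. For Bochner spaces we obtain matching bounds with absolute
constants.
\end{abstract}

\section{Introduction}

A descent method for a nonsmooth function $f:X\to\R$ cannot rely on the
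derivative at the current point, which may say nothing about $f$ one step
away. Goldstein \cite{Go} therefore proposed to use all generalized gradients
from a ball. Mankau \& Schuricht \cite{MS} developed this idea in Banach
spaces. They defined the gradient $\pa f(A)$ on a set $A$ and showed, for
$0\notin\pa f(A)$, that an optimal descent direction on $A$ exists if $X$ is
reflexive and is unique if, in addition, $X$ and $X^*$ are strictly convex.
Their subsequent algorithm \cite{MS2} is formulated in Hilbert spaces. Since
an algorithm sees only finitely many elements of $\pa f(A)$, two questions
remain. In which Banach spaces can one reach, with an effort bounded in
advance, a ball of radius $\de$ on which the gradient has an element of norm
at most $\ep$? And how large is that effort? For a variational problem the
first question asks whether the effort can be independent of the
discretization.

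In Euclidean spaces, randomized methods with $O(\de^{-1}\ep^{-3})$
evaluations are known from Zhang et al.\ \cite{Zh}, Davis et al.\ \cite{Da},
and Cutkosky, Mehta \& Orabona \cite{CMO}. Randomization cannot be avoided
(cf.\ Jordan et al.\ \cite{Jo}). Kornowski \cite{Ko} recently proved a
matching lower bound for zero-respecting methods when $\ep$ is at most a
small multiple of $\de$. In general Banach spaces, martingale inequalities
are known to govern online learning (cf.\ \cite{ST,SST}). The lower bounds of
that theory use an opponent who changes the function in every round. They do
not apply to one fixed function with exact derivatives, and in some
geometries a fixed convex function can indeed be minimized faster (cf.\
Bullins et al.\ \cite{Bu}).

We treat both questions in an arbitrary separable infinite dimensional Banach
space. Section~\ref{sec2} contains the main theorem. The effort is finite
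exactly in superreflexive spaces, and its exponent in $1/\ep$ is $q+1$, where
$q$ is the infimum of the power types of equivalent uniformly convex norms.
The upper bound, which combines known ideas, is proved in the same section.
The main contribution is the lower bound, valid for all randomized methods
that use local information. In Section~\ref{sec3} we turn martingales in
$X^*$ into random sequences of functionals that have a common direction of
increase, although no member can be predicted from its predecessors. In
Section~\ref{sec4} we build from these a function that has a descent
direction on every ball a method is likely to find, but reveals its
functionals very slowly. Here neither orthogonality nor an unconditional
basis is available. We close with examples, including Sobolev spaces and the
exact growth of the effort in $L^p$ as $p\to1$.

\medskip

{\it Notation:} Throughout, $X$ is a real separable infinite dimensional
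Banach space with dual $X^*$ and closed unit ball $B_X$. The closed ball of
radius $\de$ around $x$ is $\cb\de x$. We write $\pa f(x)$ and $f^0(x;h)$ for
Clarke's generalized gradient and directional derivative, and we use his
rules for sums, maxima and minima freely (cf.\ \cite[Section~2.3]{Cl}). The
median of three numbers is denoted by $\med$ and the cardinality of a finite
set by $|\cdot|$.

\section{Stationary points on balls}\label{sec2}

Let $f:X\to\R$ be Lipschitz continuous and let $A\subset X$ be nonempty. The
gradient $\pa f(A)$ is the weak$^*$-closed convex hull of
$\bigcup_{y\in A}\pa f(y)$. By \cite[Prop.~2.3]{MS} it is weak$^*$-compact
and
\begin{equation}\label{supp}
 f^0(A;h):=\sup_{y\in A}f^0(y;h)=\max_{a\in\pa f(A)}\sk ah .
\end{equation}
A point $x$ is called {\it $(\de,\ep)$-stationary} if $\pa f(\cb\de x)$
contains an element of norm at most $\ep$. By \eqref{supp} this is impossible
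if $f^0(\cb\de x;h)<-\ep\|h\|$ for some $h$.

A {\it method} successively chooses arbitrary points of $X$, depending on a
random seed and on the previous answers, and finally returns a point. A {\it
query} at $x$ is answered by $f(x)$ and by the G\^ateaux derivative $f'(x)$,
if it exists. Let $\cN_X(\de,\ep)\le\infty$ be the least number of queries
with which some method returns a $(\de,\ep)$-stationary point with
probability at least $\frac12$ for every $f$ such that
\begin{equation}\label{class}
 f \text{ is Lipschitz continuous of rank } 1
 \quad\text{and}\quad f(0)-\inf f\le1 .
\end{equation}
For rank $L$ and $f(0)-\inf f\le\Delta$, rescaling gives the number
$\cN_X(\de L/\Delta,\ep/L)$.

We call $q\in[2,\infty[$ {\it admissible} if $X$ has an equivalent norm whose
modulus of convexity is at least a positive multiple of $t^q$. Let $q_X$ be
the infimum of all admissible $q$. By Enflo \cite{En} and Pisier \cite{Pi},
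$q_X<\infty$ if and only if $X$ is superreflexive. With independent uniform
signs $r_1,r_2,\dots$ we consider {\it dyadic differences}
$d_k=r_k\,a_k(r_1,\dots,r_{k-1})$, where the $a_k$ have values in $B_{X^*}$,
and we set
\[
 \tau(n):=\sup\E\|d_1+\dots+d_n\|,\qquad
 n_X(\gamma):=\inf\{n\ge1\mid\tau(n)\le\gamma n\}.
\]
Since $\tau(n)\ge1$, we have $n_X(\gamma)\ge1/\gamma$. For
$q\in[2,\infty[$ Pisier's results \cite{Pi} give
\begin{align}
 q\text{ admissible}\ &\Longrightarrow\ \tau(n)=O(n^{1-1/q}),\label{P1}\\
 \tau(n)=O(n^{1-1/q})\ &\Longrightarrow\
 \text{every }\tilde q>q\text{ is admissible}\label{P2}
\end{align}
(cf.\ \cite[Theorem~4 and Lemma~5]{SST} for the passage from first moments to
martingale type in \eqref{P2}). Finally we fix $c:=10^{-10}$ and consider the
range
\begin{equation}\label{range}
 0<\ep\le c,\qquad 2^{-(c/\ep)^2}\le\de\le\tfrac12 .
\end{equation}
No attempt is made to optimize constants.

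\begin{theo}[cost of descent]\label{main}\mbox{}
\begin{enumerate}
\item If $X$ is not superreflexive, then $\cN_X(\de,\ep)=\infty$ for all
 $\de\le\frac12$ and $\ep\le c$.
\item If $q$ is admissible, then there is $C=C(X,q)$ with
 \[ \cN_X(\de,\ep)\le C\,\de^{-1}\ep^{-q-1}
    \quad\text{for all }\de,\ep\in\,]0,1]. \]
\item If $X$ is superreflexive, then in the range \eqref{range}
 \[ \cN_X(\de,\ep)\ge\de^{-1}(c/\ep)^{q_X+1}. \]
\item If $X=L^p(0,1;Y)$ is a superreflexive Bochner space with
 $1<p<\infty$, then in the range \eqref{range}
 \[ c\,\frac{n_X(10^8\ep)}{\de\ep}\le\cN_X(\de,\ep)
    \le18\,\frac{n_X(\ep/16)}{\de\ep}. \]
\end{enumerate}
The lower bounds remain true if a query at $x$ reveals the germ of $f$ at
$x$, and hence the whole set $\pa f(x)$.
\end{theo}

\noindent
Parts (1)--(3) have an immediate consequence.

\begin{cor}
For every $\de\in\,]0,\frac12]$,
\[ \lim_{\ep\to0}\frac{\log\cN_X(\de,\ep)}{\log(1/\ep)}=q_X+1 . \]
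If $q_X$ is admissible, then $\cN_X(\de,\ep)$ lies between two positive
multiples of $\de^{-1}\ep^{-q_X-1}$ throughout the range \eqref{range}.
\end{cor}

The proof of Theorem~\ref{main} is completed in Section~\ref{sec4}. Here we
provide the upper bound. It combines the sampling of derivatives along a
segment from \cite{Zh,Da} with a potential of the kind used in \cite{Pi,SST}.
The link to online learning was made in \cite{CMO}.

\begin{prop}[descent step]\label{step}
Let $X$ be superreflexive, let $\de,\ep\in\,]0,1]$, and let
$n:=n_X(\ep/16)$. For $f$ of rank $1$ and $x\in X$, there is a procedure with
at most $n$ queries in expectation that either certifies that $x$ is
$(\de,\ep)$-stationary or finds $h\in B_X$ with
\begin{equation}\label{desc}
 f(x+\tfrac\de2h)\le f(x)-\tfrac{\de\ep}8 .
\end{equation}
Consequently $\cN_X(\de,\ep)\le18\,n/(\de\ep)$.
\end{prop}

\begin{pf}{}
With $\gamma:=\ep/16$ we define for $b\in X^*$
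\[ U(b):=\sup\E\big(\|b+d_1+\dots+d_\nu\|-\gamma\nu\big), \]
the supremum being taken over dyadic differences and bounded stopping times
$\nu\ge0$. Cutting the sum into pieces of length $n$, we get
$\E\|d_1+\dots+d_\nu\|\le\tau(n)\E\lceil\nu/n\rceil
\le\gamma\E\nu+\gamma n$. Hence $U(0)\le\gamma n$. Moreover $U$ is convex and
of rank $1$, and $U(b)\ge\|b\|$. Taking $r_1a$ as first difference shows
$U(b+a)+U(b-a)\le2U(b)+2\gamma$ for $a\in B_{X^*}$. Since $X$ is separable
and reflexive, there is a Borel selection $j(b)\in\pa U(b)\subset B_X$. Using
$U(b-a)\ge U(b)-\sk a{j(b)}$ we obtain
\begin{equation}\label{U}
 U(b+a)\le U(b)+\sk a{j(b)}+\tfrac\ep8\quad\text{for all }a\in B_{X^*}.
\end{equation}

Let $\xi$ be a nondegenerate centered Gaussian vector in $X$, conditioned on
$\|\xi\|\le\de\ep/32$. For each $y$, the function $f$ is almost surely
G\^ateaux differentiable at $y+\xi$ (cf.\ Phelps \cite{Ph}), and the
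derivative belongs to $\pa f(y+\xi)$.

We start with $b_0=0$. Given $b_k$, we set $h_k:=-j(b_k)$ and stop if $h_k$
satisfies \eqref{desc}. Otherwise we draw a new $\xi$ and a uniform
$t\in[0,1]$, and we set
\[ a_{k+1}:=f'(x+\xi+t\tfrac\de2h_k),\qquad b_{k+1}:=b_k+a_{k+1}. \]
If $\|b_{k+1}\|\le(k+1)\ep$, then $x$ is $(\de,\ep)$-stationary and we stop.
When \eqref{desc} fails we have, conditionally on the past,
\[ \E\sk{a_{k+1}}{h_k}
   =\tfrac2\de\,\E\big(f(x+\xi+\tfrac\de2h_k)-f(x+\xi)\big)
   \ge-\tfrac{3\ep}8 . \]
Thus, by \eqref{U}, $U(b_k)-k\ep/2$ is a supermartingale until we stop. Let
$\nu$ now be the number of computed derivatives. Since $\|b_k\|\ge\ep k-2$
for $k\le\nu$, optional stopping at $\min\{\nu,k\}$ and $k\to\infty$ give
$\frac\ep2\E\nu\le\gamma n+2$. With $n\ge16/\ep$ this yields
$\E\nu\le\frac38n$. The expected number of queries is therefore at most
$2\E\nu+2\le n$.

Under \eqref{class} we iterate the procedure, starting at $0$. It is called
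at most $9/(\de\ep)$ times, and Markov's inequality gives the last assertion.
\end{pf}

\section{Hidden functionals}\label{sec3}

In this section all random objects take finitely many values. A random
sequence $g_1,\dots,g_N$ in $B_{X^*}$ is called {\it $\eta$-hidden} if
\begin{equation}\label{hid}
 \E\,|\sk{g_k}{\xi(g_1,\dots,g_{k-1})}|\le\eta
 \quad\text{for all $k$ and all maps }\xi:(X^*)^{k-1}\to B_X .
\end{equation}
It has {\it margin} $s$ if for every outcome there is $u\in B_X$ with
$\sk{g_k}u\ge s$ for all $k$. Let $\sigma(N)\in[0,1]$ be the supremum of all
$s$ such that $\eta$-hidden sequences of length $N$ with margin $s$ exist for
every $\eta>0$. Hidden sequences are a finite counterpart of the
weak$^*$-null trees from the theory of the Szlenk index (cf.\ \cite{La}).

Three rules follow from the definition. A fixed subsequence of an
$\eta$-hidden sequence is $\eta$-hidden. Conditioning on an event of
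probability at least $\pi$ gives an $(\eta/\pi)$-hidden sequence. Finally,
\eqref{hid} persists if $\xi$ also depends on random variables that are
independent of the sequence. In particular, independent $\eta$-hidden
sequences can be merged into one if their internal orders are kept.

\begin{lem}[Euclidean sequences]\label{eucl}
For all $N$ and $\eta>0$ there is an $\eta$-hidden sequence $e_1,\dots,e_N$
such that, for every outcome and every nonempty $A\subset\{1,\dots,N\}$, some
$u_A\in B_X$ satisfies
\[ \sk{e_k}{u_A}=\tfrac13|A|^{-1/2}\ \text{ for }k\in A,\qquad
   \sk{e_k}{u_A}=0\ \text{ for }k\notin A . \]
\end{lem}

\begin{pf}{}
Let $M\ge\eta^{-2}$. Dvoretzky's theorem provides $e_{k,i}\in X^*$, $k\le N$,
$i\le M$, with
$\frac12\|\lambda\|_2\le\|\sum\lambda_{k,i}e_{k,i}\|\le\|\lambda\|_2$ for all
$\lambda$. We choose $e_k$ uniformly among the $e_{k,i}$, independently for
each $k$. The upper estimate gives $\sum_i\sk{e_{k,i}}x^2\le1$ on $B_X$, and
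\eqref{hid} follows. By the lower estimate, the prescribed values define a
functional of norm at most $\frac23$ on the span of the $e_k$. Helly's lemma
represents it by an element of $B_X$.
\end{pf}

The next result brings in the geometry of $X$. The choice of an extremal
scale in the proof of (1) is in the spirit of Maurey \& Pisier \cite{MP}. The
use of new signs in (2) follows Lancien's comparison of dentability and
Szlenk indices (cf.\ \cite{La}).

\begin{prop}[margins of hidden sequences]\label{marg}
For every $N$ we have:
\begin{enumerate}
\item $\sigma(N)\ge\frac14N^{-1/q_X}$, where $1/\infty:=0$.
\item $\sigma(N)\ge\tau(N)/(2N)$ if $X=L^p(0,1;Y)$ with $1<p<\infty$.
\item $\sigma(2N)\ge\frac12\sigma(N)$.
\end{enumerate}
\end{prop}

\begin{pf}{}
For (1) we may assume $q_X>2$, by Lemma~\ref{eucl}. We fix
$\frac12<\alpha<\beta<1-1/q_X$. By \eqref{P2} there are arbitrarily large $n$
and dyadic differences with $\E\|d_1+\dots+d_n\|\ge2n^\beta$. As the norm is
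at most $n$, it is at least $n^\beta$ with probability at least $1/n$.
Consider such an outcome. For intervals $J\subset\{1,\dots,n\}$ let
$D_J:=\sum_{k\in J}d_k$, and let $I$ maximize $\|D_J\|/|J|^\alpha$. The
maximum $\Lambda$ satisfies $\|D_I\|\ge\Lambda\ge n^{\beta-\alpha}$.

We choose $u\in B_X$ with $\sk{D_I}u\ge\|D_I\|-1$. Then we run through $I$
and cut whenever the sum of the $\sk{d_k}u$ since the last cut reaches
$\|D_I\|/(3N)$. Each overshoot is at most $1$. For large $n$ we thus obtain
$2N$ disjoint intervals $J\subset I$ with $\sk{D_J}u\ge\|D_I\|/(3N)$. At
least $N$ of them, say $J_1<\dots<J_N$, have length at most $|I|/N$. With
$\lambda:=\lceil\|D_I\|N^{-\alpha}\rceil\le n$ we get, for large $n$,
\begin{equation}\label{Jk}
 \|D_{J_k}\|\le\Lambda|J_k|^\alpha\le\lambda,\qquad
 \lambda\ge n^{\beta-\alpha}|J_k|^{1/2},\qquad
 \sk{D_{J_k}}u\ge\tfrac14N^{\alpha-1}\lambda .
\end{equation}

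The tuple $(\lambda,J_1,\dots,J_N)$ has at most $n^{2N+1}$ possible values.
Hence one value occurs on an event $\mathcal E$ of probability at least
$n^{-2N-2}$. With this fixed tuple we define $g_k:=D_{J_k}/\lambda$ on the
whole probability space. For $\xi$ as in \eqref{hid}, the vector
$x:=\xi(g_1,\dots,g_{k-1})$ depends only on signs preceding $J_k$. So
$\sk{D_{J_k}}x$ is a sum of $|J_k|$ scalar martingale differences bounded by
$1$, and Azuma's inequality gives
\[ \Prob\big(|\sk{g_k}x|>\eta\big)
   \le2\exp\big(-\tfrac12\eta^2n^{2(\beta-\alpha)}\big). \]
For large $n$ this is less than $\eta\,\Prob(\mathcal E)$. Conditioned on
$\mathcal E$, the sequence therefore lies in $B_{X^*}$, is $2\eta$-hidden,
and has margin $\frac14N^{\alpha-1}$ by \eqref{Jk}. It remains to let
$\alpha\to1-1/q_X$.

For (2) we take dyadic differences $d_1,\dots,d_N$ and a map
$u_0:\{\pm1\}^N\to B_X$ such that $\tau':=\sum_j\E\sk{d_j}{u_0}$ is as close
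to $\tau(N)$ as we wish. We set $d_j:=0$ for $j\notin\{1,\dots,N\}$. Let
$\Omega$ be the finite probability space of a uniform shift
$l\in\{1-N,\dots,N\}$ and independent signs $r_{k,i}$, $-N<k\le2N$,
$1\le i\le M$. Then $L^p(\Omega;X)$ is isometric to $X$. We draw independent
uniform indices $i_k\in\{1,\dots,M\}$, write $\rho_k:=r_{k,i_k}$, and define
on $\Omega$ the functions
\[ g_k:=d_{k-l}(\rho_{l+1},\dots,\rho_{l+N})\quad(1\le k\le N),\qquad
   u:=u_0(\rho_{l+1},\dots,\rho_{l+N}). \]
They belong to the unit balls of $L^p(\Omega;X)^*$ and $L^p(\Omega;X)$, and
averaging over $l$ gives $\sk{g_k}u=\tau'/(2N)$. Moreover
$g_k=r_{k,i_k}G_k$, where $G_k:\Omega\to B_{X^*}$ and $g_1,\dots,g_{k-1}$ are
determined by the $i_j$ with $j<k$. For $\|x\|\le1$, the scalar function
$\varphi:=\sk{G_k(\cdot)}{x(\cdot)}$ has $L^p$-norm at most $1$. The dual
form of Khintchine's inequality gives
$\sum_i(\int_\Omega r_{k,i}\varphi)^2\le C_p^2$. Hence the sequence is
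$C_pM^{-1/2}$-hidden, where $M$ is arbitrary.

For (3) we concatenate two independent copies $(g_k),(g_k')$ of an
$\eta$-hidden sequence with margin $s$, with corresponding vectors $u,u'$. By
\eqref{hid}, all $|\sk{g_k}{u'}|$ and $|\sk{g_k'}u|$ are at most $\sqrt\eta$
with probability at least $1-2N\sqrt\eta$. After conditioning on this event,
$\frac12(u+u')$ gives the margin $\frac12(s-\sqrt\eta)$.
\end{pf}

Since $\sigma$ is a supremum, we also get an upper estimate. It will take the
place of Bessel's inequality.

\begin{cor}[blocks]\label{block}
Let $s:=\frac12\sigma(4N)$. For every $\eta>0$ there is an $\eta$-hidden
sequence $g_1,\dots,g_{4N}$ with margin $s$ such that, for every outcome,
\begin{equation}\label{few}
 \big|\{k\mid\sk{g_k}x>9s\|x\|\}\big|<N\quad\text{for all }x\in X .
\end{equation}
\end{cor}

\begin{pf}{}
Proposition~\ref{marg} gives $s>0$ and $\sigma(N)\le8s$. So for some
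$\eta_0>0$ no $\eta_0$-hidden sequence of length $N$ has margin $9s$. Take an
$\eta'$-hidden sequence of length $4N$ with margin $s$. For a fixed set of
$N$ indices, consider the event that some $u\in B_X$ satisfies
$\sk{g_k}u\ge9s$ for these indices. Its probability is less than
$\eta'/\eta_0$, since otherwise conditioning on it would contradict the
choice of $\eta_0$. For small $\eta'\le\eta/2$, none of these events occurs
with probability at least $\frac12$, and we condition on that.
\end{pf}

\section{Functions with slow descent}\label{sec4}

All lower bounds in Theorem~\ref{main} come from the following statement.

\begin{prop}[slow descent]\label{slow}
Let $N,W,m$ be positive integers with $W\sigma(4N)\ge2$ and $m\le W^2$. Then
\[ \cN_X(\de,\ep)\ge2^mWN\quad\text{for all }\de\le2^{-m},\
   \ep\le10^{-7}/W, \]
even if queries reveal germs.
\end{prop}

We first deduce the theorem.

\medskip

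\begin{pf}{ of Theorem~\ref{main}}
For (1) we have $\sigma\ge\frac14$ by Proposition~\ref{marg}. So
Proposition~\ref{slow} applies with $W=8$, $m=1$ and arbitrary $N$. Assertion
(2) and the upper bound in (4) follow from Proposition~\ref{step} and
\eqref{P1}.

In the range \eqref{range} we set
$W:=\lfloor10^{-7}/\ep\rfloor\ge500c/\ep$ and
$m:=\lfloor\log_2(1/\de)\rfloor$. Then $1\le m\le W^2$ and
$2^mW\ge250c/(\de\ep)$. For (3) we choose
$N:=\lfloor\frac14(W/8)^{q_X}\rfloor\ge(c/\ep)^{q_X}$.
Proposition~\ref{marg}\,(1) gives $W\sigma(4N)\ge2$, as required.

For (4) let $\gamma:=10^8\ep$, so that $5/W\le\gamma\le1/100$. We choose
$N:=\lfloor(n_X(\gamma)-1)/4\rfloor\ge n_X(\gamma)/5$. Then
$\tau(4N)>4N\gamma$, and Proposition~\ref{marg}\,(2) gives
$W\sigma(4N)\ge W\gamma/2\ge2$.
\end{pf}

The function for Proposition~\ref{slow} has three levels. A block costs $N$
queries, a chain of $W$ blocks forms a leaf, and a tree makes a method pass
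through $2^m$ leaves. Revealing functionals one at a time goes back to
Nemirovski \& Yudin \cite{NY} and, for stationary points, to Carmon et al.\
\cite{Ca}. Chains of blocks governed by a median appear in the Euclidean
construction of Kornowski \cite{Ko}. A plain median does not suffice here. It
may expose the functionals of a block in the wrong order, and a later member
of a hidden sequence may disclose all earlier ones.

\medskip

We fix
\[ s:=\tfrac12\sigma(4N)\ge\tfrac1W,\qquad\theta:=\tfrac s{2N},\qquad
   \kappa:=\tfrac1{4000W},\qquad K:=2^{m+1}-1 . \]
The parameter $\eta>0$ will be chosen last. Take the complete binary tree
with $2^m$ leaves and number its nodes $v=1,\dots,K$ in post-order. If the
subtree with root $v$ has $\ell_v$ nodes, these are $v-\ell_v+1,\dots,v$. To
the inner nodes we attach, in order, the members $e_v$ of a sequence from
Lemma~\ref{eucl}. To each leaf we attach $W$ blocks from
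Corollary~\ref{block}. All blocks and the sequence $(e_v)$ are independent.

We list all functionals node by node and block by block, and we divide the
list into consecutive {\it stages}. Each $e_v$ is one stage. A block consists
of the $N$ stages $\{g_1\},\dots,\{g_{N-1}\},\{g_N,\dots,g_{4N}\}$. The
number of stages is $T\ge2^mWN$, and the last stage is $\{e_K\}$.

For each block $\mathcal B$ we have a vector $u_{\mathcal B}$ realizing its
margin, and for each nonempty set $A$ of inner nodes a vector $u_A$. By
\eqref{hid}, for small $\eta$ and with probability at least $\frac12$, all
pairings of these vectors with functionals from the other independent
sequences have modulus at most $\sqrt\eta$. We condition on this event, so
the list is $2\eta$-hidden. Let $\bar u$ be the sum of all $u_{\mathcal B}$
and of the vector $u_A$ for the set of all inner nodes. For small $\eta$,
every listed functional is at least
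$s_0:=\frac12\min\{s,\frac13K^{-1/2}\}$ at $\bar u$. We replace each of the
vectors $u=u_{\mathcal B},u_A$ by $\frac34(u+2\sqrt\eta\,\bar u/s_0)$. For
small $\eta$ they then satisfy
\begin{equation}\label{vec}
\begin{gathered}
 \|u\|<1,\qquad\sk gu>0\ \text{ for every listed }g,\\
 \sk g{u_{\mathcal B}}>\tfrac s2\ \text{ for }g\in\mathcal B,\qquad
 \sk{e_v}{u_A}>\tfrac16|A|^{-1/2}\ \text{ for }v\in A .
\end{gathered}
\end{equation}
We call $h\in X$ {\it positive} if $\sk gh\ge0$ for every listed $g$, and we
set
\begin{align*}
 O_t&:=\{x\mid|\sk gx|<\theta\text{ for all $g$ in the stages }\ge t\},\\
 P_t&:=\{x\mid\sk gx\ge-\theta\text{ for all $g$ in the stages }\le t\},
 \qquad P_0:=X,\qquad P:=P_T .
\end{align*}

We begin with a single block $g_1,\dots,g_{4N}$. Let $Q(x)$ be the $2N$-th
largest of the numbers $\sk{g_k}x$, and define
\begin{align*}
 \mu(x)&:=\sup_{y\in X}\big(Q(y)-9s\|x-y\|\big),\qquad\psi_{N+1}:=\mu,\\
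 \psi_k&:=\med\{\psi_{k+1}-2\theta,\ g_k,\ \psi_{k+1}+2\theta\}
 \quad\text{for }k=N,\dots,1,\\
 w&:=\tfrac1s\max\{\psi_1,\ 2\mu-3s\}.
\end{align*}
Here $\mu$ is a median with small Lipschitz rank. The recursion perturbs it
slightly so that the functionals are exposed in their proper order.

\begin{lem}[block function]\label{lblock}\mbox{}
\begin{enumerate}
\item $w$ has rank $18W$, and $\max\{w,5\}$ has rank $18$.
\item $w(x+h)\ge w(x)+\frac1s\min_k\sk{g_k}h$ for all $x$ and all positive
 $h$.
\item $w(x)\ge-2-9\dist(x,P)$ for all $x$.
\item Let $i\le N$ and $|\sk{g_k}x|<\theta$ for all $k\ge i$. Then
 $|w(x)|<2$, and $w(x)$ is a fixed function of
 $\sk{g_1}x,\dots,\sk{g_i}x$.
\end{enumerate}
\end{lem}

\begin{pf}{}
By \eqref{few}, applied to $y-x$, more than $N$ of the numbers $\sk{g_k}x$
are at least $Q(y)-9s\|x-y\|$. Hence $\mu(x)$ lies between the $2N$-th and
the $(N+1)$-th largest of them. In particular $\mu$ is finite, positively
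homogeneous and of rank $9s$. Moreover $|\psi_1-\mu|\le2N\theta=s$.

For (1) we note that $\psi_1$ has rank $\max\{1,9s\}$, which gives the first
claim. If $\mu\le4s$, then $w\le5$. If $\mu>4s$, then $w=2\mu/s-3>5$. Thus
$\max\{w,5\}=\max\{2\mu/s-3,5\}$.

For (2) let $\lambda:=\min_k\sk{g_k}h\ge0$. Translation by $h$ increases $Q$
by at least $\lambda$. The same follows for $\mu$ and then for each $\psi_k$.

For (3) we use $\mu\ge Q\ge-\theta$ on $P$ and $w\ge\mu/s-1$.

For (4) we observe that fewer than $N$ of the numbers $\sk{g_k}x$ lie outside
$]-\theta,\theta[$. Hence $|\mu(x)|<\theta$. By downward induction,
$\psi_k(x)=\sk{g_k}x$ for $k=N,\dots,i$. Finally $w(x)=\psi_1(x)/s$, because
$\mu(x)<2s$.
\end{pf}

Next consider a leaf $v$ with block functions $w_1,\dots,w_W$. We set
\[ \phi(t):=\med\{0,\,t+50,\,100\},\qquad\Gamma_1:=1,\qquad
   \Gamma_j:=\min_{i<j}\med\{0,\,w_i-6,\,1\}, \]
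\begin{equation}\label{z}
 z_v:=\frac1{2000W}\Big(\sum_{j=1}^W\Gamma_j\,\phi(w_j)
      +\max\{w_W-5,0\}\Big).
\end{equation}

\begin{lem}[leaf function]\label{lleaf}\mbox{}
\begin{enumerate}
\item $z_v$ is nonnegative and has rank $1$, and $z_v\le\frac1{20}$ where
 $w_W\le5$.
\item If $\dist(x,P)\le4$, then $v$ has a block $\mathcal B$ such that
 $\sk ah\ge\kappa$ for all $a\in\pa z_v(\cb1x)$ and all positive $h$ with
 $\min_{g\in\mathcal B}\sk gh\ge\frac s2$.
\end{enumerate}
\end{lem}

\begin{pf}{}
For (1) only the rank needs an argument, and it suffices to work near a point
$x$. Each $\Gamma_j$ has rank $18$. Let $j$ be the first index with
$w_j(x)<6$, or $j=W+1$ if there is none. Near $x$ the summands after the
$j$-th vanish, those before it have rank $1818$, and the $j$-th has rank
$1800+18W$. The last term in \eqref{z} has rank $18$. The total is less than
$2000W$.

For (2) we note that every term in \eqref{z} is nondecreasing in positive
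directions. Suppose there is a first index $j$ with $w_j(x)\le26$. By
Lemma~\ref{lblock}\,(1) and (3), on $\cb1x$ we have $w_i>8$ for $i<j$ and
$-47\le w_j\le44$. So the $j$-th summand equals $w_j+50$ on a neighborhood of
the ball, and we take the $j$-th block. If there is no such index, then
$w_W>8$ on the ball, the last term equals $w_W-5$, and we take the $W$-th
block. In both cases Lemma~\ref{lblock}\,(2) gives
$(-z_v)^0(y;h)\le-\kappa$ for all $y\in\cb1x$.
\end{pf}

For an inner node we set
$z_v(x):=\max\{\frac1{100}\sk{e_v}x,-\frac1{10}\}$. Thus all $z_v$ have rank
$1$ and are at least $-\frac1{10}$. If $v',v''$ are the children of $v$, we
define recursively
\[ M_v:=\min\{v+z_v,\ H_{v'},\ H_{v''}\},\qquad
   H_v:=\max\{M_v,\ v-\ell_v+2z_v\}, \]
where $M_v:=v+z_v$ for a leaf. A large value of $z_v$ makes all descendants
of $v$ irrelevant, so that few nodes matter on any one ball. By induction,
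\begin{equation}\label{M}
 H_v\ge M_v\ge v-\ell_v+\tfrac9{10}.
\end{equation}
The function $F:=\min\{H_K,K+3\}$ has rank $2$ and values in $[0,K+3]$.

\begin{lem}[tree function]\label{ltree}\mbox{}
\begin{enumerate}
\item On $O_t$, the function $F$ agrees with a function $F_t\ge0$ on $X$ that
 is determined by the stages $\le t$.
\item If $x\in O_T$ and $\dist(x,P)\le4$, then there is a positive $h$ with
 $\|h\|\le9$ and $\sk ah\ge\kappa$ for all $a\in\pa F(\cb1x)$.
\item There is $R$, independent of $\eta$ and of the outcome, such that
 $\sk ax\le R$ for all $x\in X$ and $a\in\pa F(x)$.
\end{enumerate}
\end{lem}

\begin{pf}{}
For (1) let stage $t$ belong to node $i$. On $O_t$ we have
$|z_v|\le\frac1{10}$ for all $v\ge i$. For leaves this follows from
Lemma~\ref{lblock}\,(4), applied to the last block, and
Lemma~\ref{lleaf}\,(1). By \eqref{M} we get $H_v=M_v$ for all $v\ge i$. Since
every ancestor of such a node is again such a node,
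\begin{equation}\label{HK}
 H_K=\min\big(\{i+z_i\}\cup
 \{H_v\mid v<i,\ \text{the parent of $v$ is}\ \ge i\}\big)
 \quad\text{on }O_t .
\end{equation}
The $H_v$ with $v<i$ are determined by earlier stages. If $i$ is an inner
node, $z_i$ is determined by stage $t$. If $i$ is a leaf and stage $t$ lies
in its $j$-th block, then $w_j,w_W<2$ on $O_t$. So only the first $j$
summands of \eqref{z} remain, and Lemma~\ref{lblock}\,(4) expresses $w_j$ by
functionals from stages $\le t$. We let $F_t$ be the positive part of the
resulting formula.

For (2) we have $H_K(x)\le K+\frac1{10}$ by \eqref{HK}. Hence $F=H_K$ on a
neighborhood of $\cb1x$. Let $y\in\cb1x$. By the rules for maxima and minima,
every element of $\pa H_K(y)$ is a convex combination of elements of sets
$\pa z_i(y)$ and $2\pa z_i(y)$, where $i$ is the root or a child of a node
$v$ with $H_K(y)=H_v(y)=M_v(y)$. For such $v$,
\[ v-\ell_v+2z_v(y)\le H_K(y)\le v+z_v(y). \]
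This gives $z_v(y)\le\ell_v$ and, with \eqref{M}, $|H_K(y)-v|\le\ell_v$.
Therefore $|H_K(x)-v|\le\ell_v+2<2\ell_v$. Distinct nodes of the same height
differ by at least $\ell_v$, so at most four inner nodes of each height
satisfy the last inequality. Consequently at most $8m+1$ nodes $i$ occur on
the whole ball, and at most eight of them are leaves.

Let $A$ consist of the inner nodes among them, including the root. Let $h$ be
the sum of $u_A$ and, for each of the leaves, the vector $u_{\mathcal B}$ of
the block from Lemma~\ref{lleaf}\,(2). By \eqref{vec}, $h$ is positive and
$\|h\|\le9$, and the gradients of these leaves have the required property.
For $i\in A$ we have $\sk{e_i}y\ge-6$ on the ball. Thus
$\pa z_i(y)=\{e_i/100\}$, and
$\sk{e_i}h/100\ge1/(1800\sqrt m)\ge\kappa$.

For (3) we write $F$ as a Lipschitz function, depending only on $N,W,m,s$, of
the numbers $\sk gx$ and the values $\mu(x)$ of all blocks. We claim that $F$
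does not change if all these arguments are truncated to a sufficiently large
interval $[-R_0,R_0]$. Indeed, $F$ depends on $z_v$ only through
$\min\{z_v,K+3\}$. This settles the inner nodes, and it shows that each $w$
matters only after truncation to a fixed bounded interval. If
$|\mu|>R_0-s$, then $w$ lies on the same side of that interval before and
after the arguments are truncated. If $|\mu|\le R_0-s$, then all
$\psi_{k+1}\pm2\theta$ lie in $[-R_0,R_0]$, and no $\psi_k$ changes.

All arguments are positively homogeneous in $x$. When $x$ is replaced by
$(1+t)x$, $t>0$, their truncations change by at most $tR_0$. Hence
$F((1+t)x)\le F(x)+Rt$ for all $x$, with a suitable $R$. It follows that
$F(y+tx)-F(y)\le Rt+2t\|x-y\|$, and so $F^0(x;x)\le R$.
\end{pf}

It remains to treat points far from $P$ and points of large norm. We define
\[ \Pi(x):=\max_{0\le t\le T}\big(\dist(x,P_t)-\tfrac tT\big),\qquad
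   f(x):=\max\big\{15\Pi(x)-F(x),\ 20(\|x\|-\rho)\big\}. \]
The function $\Pi$ is convex, nonnegative and of rank $1$. It vanishes on
$P$, in particular at $0$, and it is nonincreasing in positive directions.
Hence, for $\rho>0$, the function $f$ has rank $20$ and
$f(0)-\inf f\le K+3$. Moreover
\begin{equation}\label{far}
 f(x)=20(\|x\|-\rho)\quad\text{for }\|x\|>4\rho .
\end{equation}
Using only the stages $<t$, we select $p_t(x)\in P_{t-1}$ with
$\|x-p_t(x)\|\le\dist(x,P_{t-1})+\frac1{2T}$. Then
$\|p_t(x)\|\le2\|x\|+1$.

\begin{lem}[descent directions and germs]\label{lf}
There is $\rho>1$, independent of $\eta$ and of the outcome, such that:
\begin{enumerate}
\item If $x\in O_T$ or $\|x\|>5\rho$, then $f^0(\cb1x;h)\le-\kappa/2$ for
 some $h$ with $\|h\|\le29$.
\item There is a function $f_t$, determined by the stages $\le t$, that
 agrees with $f$ near $x$ whenever $\|x\|>5\rho$ or both $x$ and $p_t(x)$
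 belong to $O_t$.
\end{enumerate}
\end{lem}

\begin{pf}{}
For (1) let $\Phi:=15\Pi-F$ and $x\in O_T$. We first find $h_1$ with
\begin{equation}\label{h1}
 \|h_1\|\le9,\qquad\Phi^0(\cb1x;h_1)\le-\kappa .
\end{equation}
If $d:=\dist(x,P)\le4$, the positive vector from Lemma~\ref{ltree}\,(2) has
this property. If $d>4$, we choose $p\in P$ with $\|p-x\|\le d+1$ and set
$h_1:=(p-x)/(d+1)$. For $y\in\cb1x$ and $a\in\pa\Pi(y)$, convexity gives
\[ \sk a{p-x}\le1-\Pi(y)\le3-d . \]
Thus $\sk a{h_1}\le-\frac15$ and $\Phi^0(\cb1x;h_1)\le-3+2$, which proves
\eqref{h1}.

If $\|x\|\le\rho/2$ and $\rho$ is large, then $f=\Phi$ on a neighborhood of
the ball and we take $h=h_1$. For $\|x\|>\rho/2$ let $h_0:=-x/\|x\|$ and
$y\in\cb1x$. Every subgradient $a$ of the norm at $y$ satisfies
$\sk a{h_0}\le-1+2/\|x\|\le-\frac12$ for large $\rho$. Every $a\in\pa\Pi(y)$
satisfies $\sk ay\ge\Pi(y)-\Pi(0)\ge0$. Since $\Phi$ has rank $17$,
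Lemma~\ref{ltree}\,(3) yields
\[ \Phi^0(y;h_0)\le\frac{R+17}{\|x\|}\le\frac\kappa{40} \]
for large $\rho$. So both entries of the maximum defining $f$ have
generalized derivative at most $-\kappa/2$ in the direction $h:=h_1+20h_0$.
For an arbitrary $x$ with $\|x\|>5\rho$ we take $h=h_0$ and use \eqref{far}.

For (2) we define $f_t$ like $f$, with $F_t$ in place of $F$ and with the
maximum in $\Pi$ restricted to indices $<t$. Then \eqref{far} also holds for
$f_t$. Now let $x,p_t(x)\in O_t$. Then $F=F_t$ near $x$, and $p_t(x)\in P$.
Hence $\dist(x,P_i)\le\dist(x,P_{t-1})+\frac1{2T}$ for all $i\ge t$. These
indices therefore do not attain the maximum in $\Pi$ near $x$.
\end{pf}

\begin{pf}{ of Proposition~\ref{slow}}
The function $x\mapsto\frac\de{20}f(x/\de)$ satisfies \eqref{class}. Its
$(\de,\ep)$-stationary points correspond to the $(1,20\ep)$-stationary points
of $f$. Since $20\ep<\kappa/58$, no point covered by Lemma~\ref{lf}\,(1) is
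of this kind.

Consider a method with $T-1$ queries and fix its seed. We run it while
answering the $t$-th query by the germ of $f_t$. Let $x_1,\dots,x_{T-1}$ be
the queries and $x_T$ the output. Then $x_t$ and $p_t(x_t)$ are functions of
the stages $<t$. The list is $2\eta$-hidden and has at most $4T$ members. By
\eqref{hid} and Markov's inequality, the statement
\[ \text{for every }t\le T:\qquad
   \|x_t\|>5\rho\quad\text{or}\quad x_t,\,p_t(x_t)\in O_t \]
fails with probability at most $16T^2(10\rho+1)\eta/\theta$. We choose $\eta$
so small that this is at most $\frac14$. If the statement holds, then
Lemma~\ref{lf}\,(2) shows inductively that this run is the true run on $f$.
By Lemma~\ref{lf}\,(1) its output is not stationary.

Averaging over the seed, we find one of the finitely many functions $f$ on
which the method succeeds with probability at most $\frac14$. Hence
$\cN_X(\de,\ep)\ge T\ge2^mWN$.
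\end{pf}

\begin{rem}\mbox{}
\begin{enumerate}
\item Let $X_1\subset X_2\subset\cdots$ be finite dimensional subspaces with
 dense union. The vectors in \eqref{vec} take finitely many values and
 satisfy strict inequalities. So they can be chosen in $X_k$ for large $k$,
 and the rest of the construction can be carried out in $X_k$. Hence each
 bound from Proposition~\ref{slow} holds in $X_k$ for all large $k$.
 Proposition~\ref{step} passes to subspaces, since $\tau$ does not increase
 by the Hahn--Banach theorem. Thus bounds independent of the discretization
 exist for all $\de,\ep$ exactly when $X$ is superreflexive.
\item For radii below the range \eqref{range}, the lower bounds at its
 endpoint remain valid by monotonicity, but we do not determine the
 dependence on $\de$. If $q_X$ is not admissible and Theorem~\ref{main}\,(4)
 does not apply, a factor $\ep^{-o(1)}$ is left open.
\end{enumerate}
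\end{rem}

\begin{exam}
The following spaces show that superreflexivity cannot be replaced by some
other natural conditions.
\begin{enumerate}
\item Let $X$ be the $\ell^2$-sum of the spaces $(\R^n,\|\cdot\|_n)$,
 $n\ge2$. It is reflexive, and $X$ and $X^*$ are strictly convex. By
 \cite{MS}, a Lipschitz function has a unique optimal descent direction on
 every set $A$ with $0\notin\pa f(A)$. But $X$ contains the spaces
 $(\R^n,\|\cdot\|_\infty)$ uniformly and is not superreflexive. Hence
 $\cN_X(\frac12,c)=\infty$.
\item James \cite{Ja} constructed a nonreflexive space $Z$ of Rademacher
 type~$2$. Let $X$ be a separable nonreflexive closed subspace of $Z^*$. Then
 $X^*$ has type~$2$, being a quotient of $Z^{**}$. So averages of independent
 bounded gradients converge at the same rate as in a Hilbert space, and $X^*$
 does not contain the spaces $(\R^n,\|\cdot\|_p)$ uniformly for any $p<2$.
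 Nevertheless $\cN_X(\frac12,c)=\infty$.
\end{enumerate}
\end{exam}

We end with the spaces that occur in variational problems.

\begin{exam}
Let $X=W^{k,p}(\Omega)$ with $k\ge0$ and a nonempty open set
$\Omega\subset\R^d$. This is a subspace of an $L^p$-space and it contains
$\ell^p$. For $1<p<\infty$ the exponent $q_X=\max\{2,p\}$ is therefore
admissible. In the range \eqref{range}, the effort has order
$\de^{-1}\ep^{-3}$ for $p\le2$ and order $\de^{-1}\ep^{-p-1}$ for $p\ge2$.
For $p=1$ it is infinite.

For $X=L^p(0,1)$ with $1<p\le2$ we can follow the passage to $p=1$. Let
$p':=p/(p-1)$. The inequality
$\|b+a\|^2+\|b-a\|^2\le2\|b\|^2+2(p'-1)\|a\|^2$ in $L^{p'}$ (cf.\ \cite{BCL})
gives $\tau(n)\le\sqrt{p'n}$. Conversely, $\tau(n)$ is at least the
$L^{p'}$-norm of a sum of $n$ Rademacher functions. This norm is at least
$n/2$ for $n\le p'$. For $n>p'$ it is at least an absolute multiple of
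$\sqrt{p'n}$, as one sees by requiring each of $\lfloor p'\rfloor$ nearly
equal groups of summands to have a positive sum of order $\sqrt{n/p'}$. Hence
$n_X(\gamma)$ has order $p'/\gamma^2$ for $\gamma\le1/100$. By
Theorem~\ref{main}\,(4) there are absolute constants $c_1,c_2>0$ with
\[ \frac{c_1}{(p-1)\,\de\,\ep^3}\le\cN_{L^p}(\de,\ep)
   \le\frac{c_2}{(p-1)\,\de\,\ep^3} \]
for all $1<p\le2$ and all $\de,\ep$ in the range \eqref{range}.
\end{exam}

\end{document}
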